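# A Short Correctness Proof for Markov Blanket Learning by IPC-MB

Claude

*Autonomous unpublished manuscript*

***Abstract*—The IPC-MB algorithm of Fu and Desmarais learns the Markov blanket of a target from conditional independence tests. We give a short proof that it returns exactly the blanket when the distribution is faithful to a directed acyclic graph and the tests are correct. The published analysis of the spouse test has six cases. We replace them by one observation: unless the tested node is a common child, the stored separating set already contains that node or one of its descendants, so conditioning on it opens no path. A six-node example shows that a stronger claim in the published proof can fail, and that a pruning step described there, but absent from the pseudo code, must be omitted.**

***Index Terms*—Markov blanket, IPC-MB, d-separation, feature selection.**

## I. Introduction

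The Markov blanket $MB(T)$ of a target $T$ is a minimal set of other variables given which $T$ is independent of all the rest. The notion is due to Pearl [1], and Koller and Sahami [2] made it a goal of feature selection. In a faithful Bayesian network, the blanket consists of the neighbors of $T$ and its spouses, that is, the other parents of its children.

PCMB [3] and IPC-MB [4] both find the neighbors first and then look for spouses around each neighbor $X$. PCMB computes the exact neighbor set of $X$, so the classical criterion for V-structures [5] justifies its spouse test. IPC-MB saves work by using only a candidate set for $X$. This set may contain nodes that are not adjacent to $X$, and the criterion does not apply to them. Fu and Desmarais [6] argue correctness through six lemmas and four theorems, with a six-case path analysis for the spouse test. Theirs is the only proof for IPC-MB that we have examined; the algorithm is also treated in Fu's thesis [7].

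We prove their result, for their pseudo code and under their assumptions of faithfulness and correct tests, from two short lemmas. The first says that the candidates of a node include its neighbors and are all parents or descendants of it. This lemma and its use in finding the neighbors are known [3, 6], and Loranchet and Assaad [8] describe the false candidates more finely.

The simplification is in the spouse phase. The target and the proposed spouse are *both* candidates of $X$, so the first lemma applies to both, and our second lemma treats them symmetrically. The closest earlier statement is the rule that a node whose addition to a separating set destroys the separation is an ancestor neither of that set nor of an endpoint. See Claassen and Heskes [9, Lemma 2], who describe it as a variant of earlier results. The part of the rule about the separating set is immediate from the definition, whereas the part about the endpoints is proved by rerouting an open path. The rule would imply the main direction of our second lemma, but we do not invoke it. We show that the immediate part is enough here, so neither rerouting nor the V-structure criterion is needed.

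Section II states the assumptions and the algorithm. Section III contains the whole proof. Section IV compares it with [6] on an example, and Section V concludes.

## II. Foundations and the Algorithm

### A. Foundations

Let $G$ be a directed acyclic graph (DAG) on a finite set $\mathbf U$ of variables. For a node $V$, we write $Pa(V)$ for its parents, $PC(V)$ for its parents and children (its neighbors), $Sp(V)$ for its spouses, and $Des(V)$ for its descendants, excluding $V$. For a set $\mathbf S$, let $An(\mathbf S)$ consist of the members of $\mathbf S$ and their ancestors.

**Definition 1 (d-separation).** An inner node of a path is a *collider* if both of its arcs on the path point into it, and a *non-collider* otherwise. A set $\mathbf S$ *blocks* the path if the path has a non-collider in $\mathbf S$ or a collider outside $An(\mathbf S)$. A set $\mathbf S\subseteq\mathbf U\setminus\{V,W\}$ *separates* $V$ and $W$ if it blocks every path between them.

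**Definition 2 (Faithfulness).** A distribution $P$ is *faithful* to $G$ if its conditional independences are exactly those given by d-separation in $G$.

**Standing assumption.** The data come from a distribution faithful to $G$, and every test is correct. Thus a test reports that $V$ and $W$ are independent given $\mathbf S$ exactly when $\mathbf S$ separates them.

We use two textbook facts about such networks [1], both also taken as given in [6].

- *Local Markov property:* $Pa(V)$ separates $V$ from every other node outside $Pa(V)\cup Des(V)$.
- *Form of the blanket:* $MB(T)=PC(T)\cup Sp(T)$. This serves only to identify the output at the end.

### B. The Algorithm

Fig. 1 restates the pseudo code of [6]. Nodes and subsets may be scanned in any order.

```
RecognizePC(V)
1. ADJ = U \ {V};  k = 0
2. repeat                                        // round k
3.    for each W in ADJ:
         if V and W test independent given some
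         S ⊆ ADJ \ {W} with |S| = k, then
            mark W and store the first such S as Sepset[V,W]
4.    delete the marked nodes from ADJ;  k = k + 1
5. until |ADJ| ≤ k
6. return ADJ

IPC-MB(T)
1. CanPC(T) = RecognizePC(T)
2. for each X in CanPC(T):  CanPC(X) = RecognizePC(X)
3. N = {X in CanPC(T) : T in CanPC(X)};  M = N
4. for each X in N and each Y in CanPC(X) \ {T} not yet in M:
5.    S = whichever of Sepset[T,Y], Sepset[Y,T] was stored
6.    if T and Y test dependent given S ∪ {X}, then add Y to M
7. return M
```

*Fig. 1. IPC-MB and its subroutine.*

Lines 4 and 5 of IPC-MB make explicit two conventions from the text of [6]: the target is not its own spouse, and the separating set may be stored under either ordering of the pair. That text also proposes skipping every $Y\in CanPC(T)$ in the spouse phase. The pseudo code of [6] does not do this, and neither do we, because it can lose a spouse (Section IV).

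Each call of RecognizePC terminates, since $k$ increases and $ADJ$ never grows.

## III. Proof of Correctness

### A. Candidate Parents and Children

**Lemma 1.** Under the standing assumption, the output $CanPC(V)$ of RecognizePC$(V)$ satisfies
$$PC(V)\ \subseteq\ CanPC(V)\ \subseteq\ Pa(V)\cup Des(V).$$

**Proof.** A path with one arc cannot be blocked, so no neighbor of $V$ is ever deleted.

Now let $W\in CanPC(V)\setminus Pa(V)$. Then $ADJ\supseteq Pa(V)\cup\{W\}$ throughout the call, so the loop executes round $k=|Pa(V)|$. Since $W$ survives that round, $Pa(V)$ does not separate it from $V$. By the local Markov property, $W\in Des(V)$. ∎

### B. Parents and Children

**Theorem 1.** Under the standing assumption, line 3 of IPC-MB gives $N=PC(T)$.

**Proof.** A node $X$ enters $N$ exactly when each of $T,X$ is a candidate of the other. By Lemma 1, this holds if they are adjacent. If they are not adjacent, it would make each a descendant of the other, which is impossible in a DAG. ∎

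### C. Spouses

**Lemma 2.** In a DAG, let $T$ and $Y$ be distinct members of $Pa(X)\cup Des(X)$, and let $\mathbf S$ separate them. Then $\mathbf S\cup\{X\}$ fails to separate them if and only if both are parents of $X$.

**Proof.** If both are parents, $\mathbf S\cup\{X\}$ does not block $T\to X\leftarrow Y$.

Otherwise we may assume, by symmetry, that there is a directed path from $X$ to $Y$. If $T$ is a parent of $X$, prefix the arc $T\to X$. If $T$ is a descendant, take a directed path from $X$ to $T$ and join the two paths at their last common node. The result is a path between $T$ and $Y$ with no collider, whose inner nodes lie in $\{X\}\cup Des(X)$.

Since $\mathbf S$ blocks this path, it contains $X$ or a descendant of $X$. Therefore
$$An(\mathbf S\cup\{X\})=An(\mathbf S).$$
By Definition 1, every path blocked by $\mathbf S$ is then blocked by $\mathbf S\cup\{X\}$ at the same node. ∎

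**Theorem 2 (Correctness of IPC-MB).** If the data come from a distribution faithful to a DAG and all tests are correct, then IPC-MB$(T)$, as in Fig. 1, returns exactly $MB(T)$.

**Proof.** By Theorem 1, the spouse phase starts with $M=N=PC(T)$. Consider a pair $(X,Y)$ reached at line 4. Since $Y\notin N$, either the call for $T$ deleted $Y$, or the call for $Y$ was made and deleted $T$. So line 5 finds a set that separates $T$ and $Y$.

Both $T$ and $Y$ lie in $CanPC(X)$. By Lemmas 1 and 2, line 6 therefore adds $Y$ exactly when $T\to X\leftarrow Y$. In particular, only spouses are added.

Conversely, let $Y$ be a spouse of $T$, with common child $X$. Then $X\in N$, and $Y\in CanPC(X)$ by Lemma 1. So the pair $(X,Y)$ is reached and $Y$ is added, unless $Y$ is in $M$ already. The output is $PC(T)\cup Sp(T)=MB(T)$. ∎

## IV. Study of an Example

This section is not needed for the proof. It explains two points on which we depart from the text of [6]. Consider the DAG with arcs
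$$X\to T\leftarrow B,\qquad X\to A\leftarrow B,\qquad A\to Y\leftarrow B,\qquad X\to C\leftarrow Y,$$
and let the tests answer according to d-separation.

The nodes $X$ and $B$ have no parents, so every path between them has a collider, and RecognizePC$(X)$ deletes $B$ in round 0. Hence no conditioning set in that call contains $B$. Such a set leaves $X\to A\to Y$ unblocked if it omits $A$, and leaves $X\to A\leftarrow B\to Y$ unblocked if it contains $A$. Thus $Y\in CanPC(X)$, although $Y$ is not adjacent to $X$.

**The separating set need not contain $X$.** Take $T$ as the target, so that the pair $(X,Y)$ reaches the spouse test. Each of $A$ and $Y$ is joined to $T$ by two collider-free paths with disjoint interiors, one through $X$ and one through $B$. Hence $X,B,A,Y$ all survive rounds 0 and 1 of RecognizePC$(T)$. In round 2, the set $\{A,B\}=Pa(Y)$ separates $T$ from $Y$, and it is stored if it is tried first.

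Case 3 in the proof of [6, Theorem 5] covers this configuration and infers that the stored set contains $X$. Here it does not. It does contain the descendant $A$ of $X$, which is all that Lemma 2 needs.

**A false candidate can be a spouse.** Now take $X$ as the target. The node $Y$ is a candidate but not a neighbor, and it is a spouse through the common child $C$. Skipping the target's candidates in the spouse phase, as proposed after Lemma 4 of [6] and used in the proof of Theorem 6 there, would omit $Y$ from the output. The pseudo code finds $Y$, using the separating set stored by RecognizePC$(Y)$.

## V. Conclusion

Under faithfulness and correct tests, both phases of IPC-MB rest on the inclusions $PC(V)\subseteq CanPC(V)\subseteq Pa(V)\cup Des(V)$. Two nodes that are candidates of each other are adjacent, by acyclicity. Two separated candidates of a third node become dependent, when that node is added to the separating set, exactly when both are its parents. The second statement follows from one collider-free path and the definition of blocking, and it replaces the six-case analysis of [6].
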